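\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Pb}{\overline{\mathbb P}}
\newcommand{\EN}{\mathcal E^N}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\title[A Bernstein inequality for kinetic mean-field systems]{A short proof of the Bernstein inequality for kinetic mean-field systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the Bernstein inequality of Fonte Sanchez and Hoffmann for interacting particles in $\R^d\times\R^d$ with noise in the first component only. Earlier proofs compare the system with independent particles by induction over a subdivision of the time interval. We apply It\^o's formula once, to the Girsanov density raised to a decreasing power. This shows both that the density is a martingale and that it has a moment of order $p>1$ bounded by $2$, whatever the number of particles. We also show that the original claim for test functions of polynomial growth is false beyond quadratic growth, and we prove a substitute with the optimal power of $N$.
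\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting}

Let $Z^i_t=(X^i_t,Y^i_t)\in\R^d\times\R^d$, for $1\le i\le N$ and $t\in[0,T]$, solve
\begin{equation}\label{eq:system}
\left\{
\begin{array}{l}
dX^i_t=b_1(t,Z^i_t,\mu^N_t)\,dt+\sigma\,dB^i_t,\\[1mm]
dY^i_t=b_2(t,Z^i_t)\,dt,\\[1mm]
\mathcal L(Z^1_0,\dots,Z^N_0)=\mu_0^{\otimes N}.
\end{array}\right.
\end{equation}
Here $\mu^N_t=N^{-1}\sum_{j}\delta_{Z^j_t}$, the constant $\sigma$ is positive, and the $B^i$ are independent Brownian motions in $\R^d$. For large $N$, the measure $\mu^N_t$ approaches the marginal $\mu_t$ of the McKean--Vlasov equation
\begin{equation}\label{eq:limit}
\left\{
\begin{array}{l}
dX_t=b_1(t,Z_t,\mu_t)\,dt+\sigma\,dB_t,\\[1mm]
dY_t=b_2(t,Z_t)\,dt,\\[1mm]
\mathcal L(Z_t)=\mu_t,\qquad Z_t=(X_t,Y_t).
\end{array}\right.
\end{equation}
A typical example is a network of FitzHugh--Nagumo neurons, see Mischler \textit{et al.} \cite{MQT}, where the drift is cubic.

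Statistical inference for \eqref{eq:system} requires deviation bounds for $\mu^N_t-\mu_t$ in terms of the $L^2$-norm of the test function, because smoothing kernels have large Lipschitz constants. Della Maestra and Hoffmann \cite[Theorem 18]{DMH} obtained such a Bernstein inequality for elliptic systems with Lipschitz coefficients. Fonte Sanchez and Hoffmann \cite[Theorem 4]{FH} extended it to \eqref{eq:system} under a one-sided growth condition, and based their statistical results on it. Their theorem is the subject of this note.

\subsection{Main results}

The note has two purposes.

\medskip
\noindent\textbf{1)} Prove the Bernstein inequality of \cite{FH} by a shorter argument (Theorem \ref{thm:main}).

\medskip
\noindent\textbf{2)} Determine for which unbounded test functions it holds (Propositions \ref{prop:poly} and \ref{prop:counter}).

\medskip
For \textbf{1)}, we keep the strategy of Lacker \cite{Lacker} and of \cite{DMH,FH}. Let $\PP^N$ be the law of \eqref{eq:system}, and $\Pb^N$ that of $N$ independent copies of \eqref{eq:limit}. It suffices to show
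\begin{equation}\label{eq:goal}
\PP^N(A)\le C\,\Pb^N(A)^{\alpha}\quad\text{for every event }A,
\end{equation}
with $C,\alpha>0$ independent of $N$. The candidate density $L$ of $\PP^N$ with respect to $\Pb^N$ is the Girsanov exponential of the normalised difference $\theta_t$ between the two drifts. Independence gives a bound on $\E[\exp(\lambda|\theta_t|^2)]$, but only for small $\lambda$, and this does not yield Novikov's condition on $[0,T]$.

The proofs in \cite{DMH,FH} therefore cut $[0,T]$ into short intervals. They bound an exponential moment of $\int|\theta_t|^2dt$ on each interval and apply Novikov's criterion piecewise. They then reach \eqref{eq:goal} by an induction on conditional probabilities along the subdivision, which originates in \cite[Section 4]{Lacker}.

We replace these three stages by one computation. With $p_t=1+e^{-2t/\lambda}$, the drift of $L_t^{p_t}$ is at most
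\[
|p_t'|\exp(\lambda|\theta_t|^2-1).
\]
This bound no longer contains $L$, so we can simply take expectations. That is Lemma \ref{lem:key}, and \eqref{eq:goal} follows by H\"older's inequality. We obtain $C=2$, whereas the prefactor in \cite{FH} is exponential in the square of the number of intervals.

The ingredients of the lemma have a history. Differentiating along a moving exponent is Gross's device for hypercontractivity \cite{Gross}. The scalar inequality that removes $L$ is the pointwise form of the entropy inequality used by Jabin and Wang \cite{JW}. Jackson and Zitridis \cite{JZ} derive concentration from that method through a control problem. The martingale property in the lemma is classical \cite[Section 6.2]{LS}, and moments of order slightly above one for Girsanov densities go back to Bene\v s \cite{Benes}. An exponent that decays exponentially in $T$ already appears, at the scale of large deviations, in \cite{Lacker}. The final use of H\"older's inequality is standard; see Zhang \cite{Zhang} for stationary mean-field systems. Our contribution is the direct proof of Lemma \ref{lem:key} and its use in place of the subdivision.

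\medskip
For \textbf{2)}, the statement in \cite{FH} includes a Bernstein bound for test functions with $|\phi|\le C_\phi|z|^k$, for any $k>0$. We prove it for $k\le2$. For $k>2$ it is false, even for independent Brownian motions. The probability of a fixed deviation can then be as large as $\exp(-CN^{2/k})$, and we prove an upper bound of this order.

\section{Main results}

\subsection{Model and assumptions}

We write $z=(x,y)$ for points of $\R^{2d}$ and $|\cdot|$ for Euclidean norms. All functions are Borel.

\begin{assumption}\label{ass:init}
There is $a_0>0$ such that $\int e^{a_0|z|^2}\mu_0(dz)\le2$.
\end{assumption}

\begin{assumption}\label{ass:drift}
There are constants $k_1,k_2,k_3>0$ such that, for all $t\in[0,T]$ and $z,w,w'\in\R^{2d}$:
\begin{enumerate}
\item[(i)] $b_1(t,z,\mu)=\int\tilde b_1(t,z,w)\mu(dw)$, where $|\tilde b_1(t,z,w)-\tilde b_1(t,z,w')|\le k_1|w-w'|$;
\item[(ii)] $b_2$ is $k_2$-Lipschitz;
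\item[(iii)] $x^\top\tilde b_1(t,z,w)\le k_3(1+|z|^2+|w|^2)$ and $y^\top b_2(t,z)\le k_3(1+|z|^2)$.
\end{enumerate}
\end{assumption}

Assumption \ref{ass:drift} is that of \cite{FH}, up to the choice of norm. The initial condition of \cite{FH} gives $\int|z|^{2q}\mu_0(dz)\le\kappa\,q!$ for integers $q\ge1$, and this implies Assumption \ref{ass:init} with $a_0=1/(1+\kappa)$. That condition is printed with $|x|$ in place of $|z|$, but it is applied to $|z|$ in \cite[Lemma 9]{FH}. Proposition \ref{prop:counter} shows that a condition on $x$ alone is insufficient.

As in \cite{FH}, the theorem concerns two given laws on the canonical spaces of continuous paths. The first is the unique weak solution $\PP^N$ of \eqref{eq:system}. The second is a weak solution $\Pb$ of \eqref{eq:limit} with $\sup_{t\le T}\int|z|^2\mu_t(dz)<\infty$. We put $\Pb^N=\Pb^{\otimes N}$. Once these laws are given, we use no regularity of $\tilde b_1$ in $z$. Proposition \ref{prop:wp} constructs them for every locally bounded $\tilde b_1$, which covers the continuous, locally Lipschitz coefficients considered in \cite{FH}.

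\subsection{Probabilistic results}

\subsubsection*{A Bernstein inequality}
Fix a probability measure $\rho$ on $[0,T]$ and let $\nu(dt,dz)=\mu_t(dz)\rho(dt)$. For $\phi:[0,T]\times\R^{2d}\to\R$, put
\[
\EN(\phi)=\int_{[0,T]}\int_{\R^{2d}}\phi(t,z)\,(\mu^N_t-\mu_t)(dz)\,\rho(dt).
\]

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:init} and \ref{ass:drift} hold. There are $\alpha\in(0,1)$ and $c_2,c_3>0$, depending only on $a_0,k_1,k_3,\sigma,T,d$, with the following properties for all $N\ge1$ and $\gamma\ge0$. Every event $A$ satisfies
\begin{equation}\label{eq:compare}
\PP^N(A)\le2\,\Pb^N(A)^\alpha .
\end{equation}
Every bounded $\phi$ satisfies
\begin{equation}\label{eq:bounded}
\PP^N\big(\EN(\phi)\ge\gamma\big)\le2\exp\Big(-c_2\frac{N\gamma^2}{|\phi|^2_{L^2(\nu)}+|\phi|_\infty\gamma}\Big).
\end{equation}
If $|\phi(t,z)|\le C_\phi|z|^k$ with $0<k\le2$, then
\begin{equation}\label{eq:quadratic}
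\PP^N\big(\EN(\phi)\ge\gamma\big)\le2\exp\Big(-c_3\frac{N\gamma^2}{C_\phi^2+C_\phi\gamma}\Big).
\end{equation}
\end{thm}

We read $0/0$ as $0$. The whole proof is in Sections \ref{sec:prep} and \ref{sec:main}, and it does not use the three propositions below.

\subsubsection*{Test functions of faster growth}

\begin{prop}\label{prop:poly}
In the setting of Theorem \ref{thm:main}, let $|\phi(t,z)|\le C_\phi|z|^k$ with $k>2$. There is $c_4>0$, depending only on $k$ and the same parameters, such that
\begin{equation}\label{eq:poly}
\PP^N\big(\EN(\phi)\ge\gamma\big)\le4\exp\Big(-c_4\frac{N\gamma^2}{C_\phi^2+C_\phi\gamma\,(N\gamma/C_\phi)^{1-2/k}}\Big).
\end{equation}
\end{prop}

\begin{prop}\label{prop:counter}
The following assertions hold even if arbitrary positive constants independent of $N$ are allowed in \eqref{eq:bounded} and \eqref{eq:quadratic}.
\begin{enumerate}
\item[(i)] For each $k>2$, inequality \eqref{eq:quadratic} fails in general. The power $N^{2/k}$ given by \eqref{eq:poly} for fixed $\gamma$ cannot be improved.
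\item[(ii)] Inequality \eqref{eq:bounded} fails in general if Assumption \ref{ass:init} is imposed on the $x$-marginal only.
\end{enumerate}
\end{prop}

The oracle inequality \cite[Theorem 5]{FH} uses only \eqref{eq:bounded}. The proof of \cite[Theorem 6]{FH} tests against polynomials of degree greater than two, for which \eqref{eq:poly} is the available bound. We do not revisit these applications.

\subsubsection*{Well-posedness}

\begin{prop}\label{prop:wp}
Let Assumptions \ref{ass:init} and \ref{ass:drift} hold, with $\tilde b_1$ locally bounded. Then \eqref{eq:system} has a unique weak solution, and \eqref{eq:limit} has a unique weak solution with bounded second moments.
\end{prop}

This is essentially \cite[Theorem 3]{FH}. We include a proof so that nothing here depends on that paper.

\section{Proofs}

\subsection{Preparation for the proofs}\label{sec:prep}

The first lemma is the heart of the argument.

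\begin{lemma}\label{lem:key}
Let $B$ be a Brownian motion in any dimension and let $\lambda>0$. Let $\theta$ be a progressively measurable process with $\E[e^{\lambda|\theta_t|^2}]\le2$ for every $t\in[0,T]$. Put
\[
L_t=\exp\Big(\int_0^t\theta_s^\top dB_s-\frac12\int_0^t|\theta_s|^2ds\Big),\qquad p_t=1+e^{-2t/\lambda}.
\]
Then $\E[L_T]=1$ and $\E[L_T^{p_T}]\le2$.
\end{lemma}

\begin{proof}
The hypothesis gives $\E\int_0^T|\theta_t|^2dt<\infty$, so $L$ is a positive continuous local martingale. Let $U_t=L_t^{p_t}$. By It\^o's formula, $dU_t=p_tU_t\theta_t^\top dB_t+H_t\,dt$, where
\[
H_t=U_t\Big(\frac{p_t(p_t-1)}2|\theta_t|^2+p_t'\log L_t\Big)
=\frac{|p_t'|}{p_t}\,U_t\Big(\frac{p_t^2}4\lambda|\theta_t|^2-\log U_t\Big).
\]
The second equality uses $p_t'<0$ and $p_t-1=\lambda|p_t'|/2$. For real $a$, the maximum of $u(a-\log u)$ over $u>0$ is $e^{a-1}$. Since $1\le p_t\le2$, we get
\[
H_t\le|p_t'|\,e^{\lambda|\theta_t|^2-1}.
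\]
Let $\tau_n=T\wedge\inf\{t:L_t\ge n\}$. Both $L$ and $U$ are bounded up to time $\tau_n$, so $\E[L_{\tau_n}]=1$ and
\[
\E[U_{\tau_n}]\le1+\frac2e\int_0^T|p_t'|\,dt\le2.
\]
Almost surely $\tau_n=T$ for large $n$, so Fatou's lemma gives $\E[U_T]\le2$. Moreover $L_{\tau_n}^{p_T}\le1+U_{\tau_n}$ with $p_T>1$. Hence $(L_{\tau_n})_n$ is uniformly integrable and $\E[L_T]=1$.
\end{proof}

The next two lemmas verify the hypothesis of Lemma \ref{lem:key}. Estimates of the same kind appear in \cite{DMH,FH}. We prove them with standard devices: an exponential Lyapunov function with a decreasing coefficient, and symmetrisation.

\begin{lemma}\label{lem:moments}
There is $K\ge1$, depending only on $a_0,k_3,\sigma,T,d$, such that
\[
\int|z|^{2q}\mu_t(dz)\le K^qq!\qquad\text{for all }t\in[0,T]\text{ and all integers }q\ge0.
\]
\end{lemma}

\begin{proof}
We work under $\Pb$. Put $m(t)=\E|Z_t|^2$ and $\beta=4k_3+\sigma^2d$. By Assumption \ref{ass:drift} (iii),
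\begin{equation}\label{eq:ito}
d|Z_t|^2\le\beta\big(1+|Z_t|^2+m(t)\big)dt+2\sigma X_t^\top dB_t,
\end{equation}
where the inequality refers to the drift. Localisation and Fatou's lemma give $m(t)\le m(0)+\beta\int_0^t(1+2m(s))ds$. Since $m$ is bounded and $m(0)\le1/a_0$, Gronwall's lemma yields
\begin{equation}\label{eq:second}
1+2m(t)\le M(t):=(1+2/a_0)e^{2\beta t}.
\end{equation}
Thus $V_t=M(T)+|Z_t|^2$ has drift at most $\beta V_t$, and $d\langle V\rangle_t\le4\sigma^2V_t\,dt$. Let $a_t=a_0e^{-(\beta+2\sigma^2a_0)t}$. The drift of $e^{a_tV_t}$ is at most
\[
e^{a_tV_t}V_t\,\big(a_t'+\beta a_t+2\sigma^2a_t^2\big)\le0.
\]
This positive process is therefore a supermartingale, and $\E[e^{a_T|Z_t|^2}]\le\E[e^{a_0V_0}]\le2e^{a_0M(T)}$. As $u^q\le q!\,e^u$ for $u\ge0$, we may take $K=2e^{a_0M(T)}/a_T$.
\end{proof}

Define $\theta_t=(\theta^1_t,\dots,\theta^N_t)\in\R^{Nd}$ by
\begin{equation}\label{eq:theta}
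\theta^i_t=\sigma^{-1}\big(b_1(t,Z^i_t,\mu^N_t)-b_1(t,Z^i_t,\mu_t)\big).
\end{equation}

\begin{lemma}\label{lem:drift}
With $\lambda=\sigma^2/(16k_1^2Kd)$, we have $\E_{\Pb^N}[e^{\lambda|\theta_t|^2}]\le\sqrt2$ for all $N\ge1$ and $t\in[0,T]$.
\end{lemma}

\begin{proof}
Fix $t$ and write $Z^j=Z^j_t$. Each of the $Nd$ coordinates of $\theta_t$ has the form $S/(\sigma N)$, with
\[
S=\sum_{j=1}^N\Big(f(Z^i,Z^j)-\int f(Z^i,w)\mu_t(dw)\Big)
\]
for some index $i$ and some coordinate $f$ of $\tilde b_1(t,\cdot,\cdot)$. Put $s^2=4k_1^2K$. Then $\lambda|\theta_t|^2$ is the average of the $Nd$ quantities $S^2/(4Ns^2)$. By convexity, it suffices to show that $\E[e^{S^2/(4Ns^2)}]\le\sqrt2$.

Let $(W^j)$ be an independent copy of $(Z^j)$, and set $D_j=f(Z^i,Z^j)-f(Z^i,W^j)$. Then $S$ is the conditional expectation of $\sum_jD_j$ given $(Z^j)$. Also $|D_j|\le R_j:=k_1|Z^j-W^j|$, and the $R_j$ are independent. If $G_1,\dots,G_N$ are independent $\mathcal N(0,s^2)$ variables, Lemma \ref{lem:moments} gives
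\[
\E[R_j^{2q}]\le s^{2q}q!\le s^{2q}(2q-1)!!=\E[G_j^{2q}].
\]

Consider a monomial $\prod_jD_j^{n_j}$ of even total degree. Given $(Z^i,W^i)$, the variable $D_i$ is constant and the other $D_j$ are independent and symmetric. So the monomial has mean zero unless $n_j$ is even for all $j\ne i$. In that case $n_i$ is even too, and the mean is at most $\prod_j\E[R_j^{n_j}]\le\prod_j\E[G_j^{n_j}]$. By Jensen's inequality and the multinomial formula,
\[
\E[S^{2q}]\le\E\big[(D_1+\dots+D_N)^{2q}\big]\le\E\big[(G_1+\dots+G_N)^{2q}\big].
\]
Summing the exponential series gives $\E[e^{S^2/(4Ns^2)}]\le\E[e^{G^2/4}]=\sqrt2$, where $G\sim\mathcal N(0,1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

Here and in Section \ref{sec:poly}, expectations are taken under $\Pb^N$.

\medskip
\noindent\textit{Step 1)} Let $B=(B^1,\dots,B^N)$ be the Brownian motion driving the independent copies. By Lemma \ref{lem:drift}, we may apply Lemma \ref{lem:key} to the process \eqref{eq:theta}. So $L_T\cdot\Pb^N$ is a probability measure. By Girsanov's theorem, the processes $B^i-\int_0^\cdot\theta^i_sds$ are independent Brownian motions under it. The initial law and the equations for the $Y^i$ are unchanged. Hence this measure solves \eqref{eq:system} and equals $\PP^N$. H\"older's inequality gives
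\[
\PP^N(A)=\E[L_T\mathbf 1_A]\le2^{1/p_T}\,\Pb^N(A)^{1-1/p_T}.
\]
This proves \eqref{eq:compare} with $\alpha=1-1/p_T=(1+e^{2T/\lambda})^{-1}$.

\medskip
\noindent\textit{Step 2)} We use the classical Bernstein inequality \cite[Corollary 2.11]{BLM}. If $\xi,\xi_1,\dots,\xi_N$ are i.i.d., with $\E[\xi^2]\le v$ and $\E[\xi_+^q]\le\frac{q!}2vc^{q-2}$ for all integers $q\ge3$, then
\begin{equation}\label{eq:classical}
\mathrm{Prob}\Big(\frac1N\sum_{i=1}^N(\xi_i-\E[\xi])\ge\gamma\Big)\le\exp\Big(-\frac{N\gamma^2}{2(v+c\gamma)}\Big).
\end{equation}
The variables $\xi_i=\int\phi(t,Z^i_t)\rho(dt)$ are i.i.d.\ under $\Pb^N$, and $\EN(\phi)=N^{-1}\sum_i(\xi_i-\E[\xi])$.

If $\phi$ is bounded, Jensen's inequality allows $v=|\phi|^2_{L^2(\nu)}$ and $c=|\phi|_\infty$. Then \eqref{eq:compare} gives \eqref{eq:bounded} with $c_2=\alpha/2$.

If $|\phi|\le C_\phi|z|^k$ with $k\le2$, Jensen's inequality and Lemma \ref{lem:moments} give
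\[
\E[|\xi|^q]\le C_\phi^q(K^qq!)^{k/2}\le(KC_\phi)^qq!.
\]
We take $v=2K^2C_\phi^2$ and $c=KC_\phi$. Then \eqref{eq:compare} gives \eqref{eq:quadratic} with $c_3=\alpha/(4K^2)$. \qed

\subsection{Proof of Proposition \ref{prop:poly}}\label{sec:poly}

We use the usual truncation argument. By homogeneity we may take $C_\phi=1$, and we may assume $\gamma>0$. Keep the variables $\xi_i$ above, and put $\eta=|\xi|^{2/k}$ and $n=\lceil k\rceil$.

For integers $r\ge k/2$, Jensen's inequality and Lemma \ref{lem:moments} give $\E[\eta^r]\le\int|z|^{2r}d\nu\le K^rr!$. Hence $\E[\eta^{k+q}]\le K^{n+q}(n+q)!$ for all integers $q\ge0$, and
\begin{equation}\label{eq:v}
\E\big[\xi^2e^{\eta/(2K)}\big]\le K^n\sum_{q\ge0}\frac{(n+q)!}{2^qq!}=2^{n+1}K^nn!=:v.
\end{equation}
Let $u=N\gamma$, $c=2Ku^{1-2/k}$ and $\xi'=\min(\xi,u)$. We have $|\xi'|\le|\xi|$ and $\xi'_+\le u^{1-2/k}\eta$. So \eqref{eq:v} gives $\E[(\xi')^2]\le v$ and, for $q\ge3$,
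\[
\E[(\xi'_+)^q]\le c^{q-2}\,\E\big[\xi^2(\eta/(2K))^{q-2}\big]\le(q-2)!\,vc^{q-2}.
\]
Put $\ell=N\gamma^2/(2(v+c\gamma))$. We apply \eqref{eq:classical} to $\xi'$, noting that $\E[\xi']\le\E[\xi]$, and then Markov's inequality with \eqref{eq:v}:
\[
\Pb^N\big(\EN(\phi)\ge\gamma\big)\le e^{-\ell}+N\,\Pb^N(\xi_1>u)\le e^{-\ell}+\frac v{N\gamma^2}\,e^{-u/c}.
\]
Since $u/c\ge\ell$, the probability is at most $2e^{-\ell}$ when $N\gamma^2\ge v$. When $N\gamma^2<v$, the same bound is trivial because $\ell<1/2$. Finally $v\ge2K$, so \eqref{eq:compare} gives \eqref{eq:poly} with $c_4=\alpha/(2v)$. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

Take $d=\sigma=T=1$, $\rho=\delta_1$, $b_2=0$ and $X_0=0$.

\medskip
\noindent(i) Let $\tilde b_1=0$, $Y_0=0$ and $\phi=|x|^k$. Both assumptions hold, and the $X^i_1$ are independent copies of $G\sim\mathcal N(0,1)$. Keeping only the first particle in the sum, we get
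\[
\PP^N\big(\EN(\phi)\ge1\big)\ge\mathrm{Prob}\big(|G|^k\ge N(1+\E|G|^k)\big)\ge\exp(-CN^{2/k})
\]
for some $C=C(k)$. For $k>2$, this does not decay exponentially in $N$.

\medskip
\noindent(ii) Let $\tilde b_1(t,z,(x',y'))=y'$, so that Assumption \ref{ass:drift} holds. Let $Y_0$ be symmetric with $\mathrm{Prob}(|Y_0|>r)=r^{-3}$ for $r\ge1$, and let $\phi=\mathbf 1_{\{x>0\}}$. In the limit equation $X=B$, so $\int\phi\,d\nu=1/2$. In the particle system $X^i_1=B^i_1+\overline Y$, where $\overline Y=N^{-1}\sum_jY^j_0$.

The event $\{Y^1_0\ge N,\ \sum_{j\ge2}Y^j_0\ge0\}$ has probability at least $N^{-3}/4$ and implies $\overline Y\ge1$. Independently of it, at least $3N/4$ of the $B^i_1$ exceed $-1$ with probability tending to one. Hence $\PP^N(\EN(\phi)\ge1/4)\ge N^{-3}/8$ for large $N$, which rules out \eqref{eq:bounded}. \qed

\subsection{Proof of Proposition \ref{prop:wp}}

We follow the fixed point scheme of \cite{Lacker,FH}, with the Cauchy--Schwarz inequality in place of an entropy inequality.

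\medskip
\noindent\textit{Step 1)} Consider, in any dimension, a system $dX=g(t,Z)dt+\sigma dB$, $dY=h(t,Z)dt$. Suppose that $g$ is locally bounded, $h$ is Lipschitz, and $x^\top g+y^\top h\le C(1+|z|^2)$. The system is well posed when $g=0$, hence weakly well posed for bounded $g$ by Girsanov's theorem. For general $g$ it is therefore weakly well posed up to the exit time from any ball, and the Lyapunov function $1+|z|^2$ excludes explosion. This is the standard localisation of \cite[Chapter 10]{SV}. It applies in particular to \eqref{eq:system}.

\medskip
\noindent\textit{Step 2)} Let $\mathcal W_1$ be the Wasserstein distance and let $M$ be as in \eqref{eq:second}. Let $\Xi$ be the set of $\mathcal W_1$-continuous flows $(\pi_t)_{t\le T}$ with $1+2\int|z|^2\pi_t(dz)\le M(t)$ for all $t$. It is nonempty and complete for $\sup_t\mathcal W_1$. For $\pi\in\Xi$, Step 1) applies to \eqref{eq:limit} with $\pi_t$ in place of $\mu_t$ in the drift. Let $\Phi(\pi)$ be the flow of marginals of its solution.

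Inequality \eqref{eq:ito} now holds with $\int|z|^2\pi_t(dz)$ in place of $m(t)$. If $\tau$ is the exit time from a ball, the function $u(t)=1+2\E|Z_{t\wedge\tau}|^2$ thus satisfies $u(t)\le M(0)+\beta\int_0^t(u+M)ds$. Since $M(t)=M(0)+2\beta\int_0^tM\,ds$, Gronwall's lemma gives $u\le M$. By Fatou's lemma and continuity of the paths, $\Phi(\pi)\in\Xi$.

For $\pi,\pi'\in\Xi$, the two solutions are related by a Girsanov density $L$. Its integrand is bounded by the deterministic function $\delta(s)=k_1\sigma^{-1}\mathcal W_1(\pi_s,\pi'_s)$, which is itself bounded uniformly over $\Xi$. Hence
\[
\E[(L_t-1)^2]\le\exp\Big(\int_0^t\delta(s)^2ds\Big)-1\le C\int_0^t\delta(s)^2ds.
\]
If $f$ is $1$-Lipschitz and $f(0)=0$, then $|\E[f(Z_t)(L_t-1)]|^2\le M(T)\,\E[(L_t-1)^2]$. Taking the supremum over $f$, we obtain
\[
\mathcal W_1\big(\Phi(\pi)_t,\Phi(\pi')_t\big)^2\le C'\int_0^t\mathcal W_1(\pi_s,\pi'_s)^2ds.
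\]
So an iterate of $\Phi$ is a contraction, and $\Phi$ has a unique fixed point. By \eqref{eq:second}, the flow of any solution of \eqref{eq:limit} with bounded second moments lies in $\Xi$. This proves existence and uniqueness. \qed

\begin{thebibliography}{DMH22}

\bibitem[Ben71]{Benes} V. E. Bene\v s, Existence of optimal stochastic control laws, \textit{SIAM J. Control} 9 (1971), 446--472.

\bibitem[BLM13]{BLM} S. Boucheron, G. Lugosi and P. Massart, \textit{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press, 2013.

\bibitem[DMH22]{DMH} L. Della Maestra and M. Hoffmann, Nonparametric estimation for interacting particle systems: McKean--Vlasov models, \textit{Probab. Theory Related Fields} 182 (2022), 551--613.

\bibitem[FSH25]{FH} C. Fonte Sanchez and M. Hoffmann, Statistical estimation of a mean-field FitzHugh--Nagumo model, arXiv:2501.04257, 2025.

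\bibitem[Gro75]{Gross} L. Gross, Logarithmic Sobolev inequalities, \textit{Amer. J. Math.} 97 (1975), 1061--1083.

\bibitem[JW18]{JW} P.-E. Jabin and Z. Wang, Quantitative estimates of propagation of chaos for stochastic systems with $W^{-1,\infty}$ kernels, \textit{Invent. Math.} 214 (2018), 523--591.

\bibitem[JZ24]{JZ} J. Jackson and A. Zitridis, Concentration bounds for stochastic systems with singular kernels, arXiv:2406.02848, 2024.

\bibitem[Lac18]{Lacker} D. Lacker, On a strong form of propagation of chaos for McKean--Vlasov equations, \textit{Electron. Commun. Probab.} 23 (2018); arXiv:1805.04476.

\bibitem[LS01]{LS} R. S. Liptser and A. N. Shiryaev, \textit{Statistics of Random Processes I}, second edition, Springer, 2001.

\bibitem[MQT16]{MQT} S. Mischler, C. Qui\~ninao and J. Touboul, On a kinetic FitzHugh--Nagumo model of neuronal network, \textit{Comm. Math. Phys.} 342 (2016), 1001--1042.

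\bibitem[SV79]{SV} D. W. Stroock and S. R. S. Varadhan, \textit{Multidimensional Diffusion Processes}, Springer, 1979.

\bibitem[Zha26]{Zhang} M. S. Zhang, Sharp propagation of chaos in R\'enyi divergence, arXiv:2601.10076, 2026.

\end{thebibliography}

\end{document}
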